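\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title{Continuous approximation by Convolutional Neural Networks:\\
exact channel thresholds and a square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many channels must connect the blocks of a convolutional neural network (CNN) for it to approximate every continuous map from a compact subset of $\R^n$ to $\R^m$. For non-overlapping CNNs with kernel lengths $k_1,k_2,\dots$, the $i$th intermediate layer needs exactly $k_1\cdots k_i$ channels. This corrects a theorem of Chang, which asserts that one channel suffices. For general kernels and strides, $n$ neurons in every intermediate layer always suffice, and they are necessary when the overlap is small or $m\ge n$. They are not necessary in general. We prove that the least number of channels in a layer with $N\ge2$ positions and total stride $S$ is $\min\{n/N,\,S+\sqrt{mn}\}$, up to absolute constant factors. In particular, a universal scalar-valued CNN can have a layer of $O(\sqrt n)$ neurons none of which sees the whole input, and this order is optimal.
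\end{abstract}

\section{Introduction}

A stable method for an inverse problem is a continuous map from measurements to reconstructions, and CNNs are often trained to represent such maps~\cite{Jin}. The map is not known in advance, so one wants an architecture that can approximate all continuous maps. Convolution without padding shortens the signal, and the usual remedy is to add channels. We ask how many are needed.

Feedforward networks with one hidden layer are dense in the continuous functions for continuous sigmoidal activations~\cite{Cybenko,Hornik}, and indeed for all continuous non-polynomial ones~\cite{Leshno}. For CNNs of unbounded depth, density was proved by Zhou~\cite{Zhou} with one channel and a growing signal length, and by Hwang and Kang~\cite{HwangKang} with zero padding and a bounded number of channels. At fixed depth, Wang and Wu~\cite[Theorem 3.1]{WangWu} proved density for ReLU networks with kernel length and stride $2$ and with $2^{i+1}$ channels in layer $i$, by copying the input into the channels. Chang~\cite[Theorem 2]{Chang} considered cascades of non-overlapping blocks, each with an arbitrarily wide sigmoidal hidden layer, and stated that they are dense with a single channel between blocks. The argument there approximates compositions of continuous local maps, but it does not show that these compositions are dense. We shall see that they are not.

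We keep Chang's blocks and allow general strides and channel numbers. Throughout, $|\cdot|$ is the maximum norm, $E\subset\R^n$ is compact with nonempty interior, and $\varphi:\R\to\R$ is continuous and not a polynomial. Every continuous sigmoidal function qualifies. An \emph{architecture} has $M\ge2$ blocks, with kernel lengths $k_i$, strides $1\le s_i\le k_i$, signal lengths $n_i$ and channel numbers $c_i\ge1$, where
\[
n_0=n,\qquad n_{i-1}=(n_i-1)s_i+k_i,\qquad n_{M-1}\ge2,\qquad n_M=1,\qquad c_0=1,\qquad c_M=m .
\]
Block $i$ maps $(\R^{c_{i-1}})^{n_{i-1}}$ to $(\R^{c_i})^{n_i}$, and we call its output \emph{layer $i$}. The block applies one and the same map
\begin{equation}\label{eq:block}
u\longmapsto\sum_\nu\beta_\nu\,\varphi(w_\nu\cdot u+w_{\nu,0}),\qquad u\in\R^{k_ic_{i-1}},\quad\beta_\nu\in\R^{c_i},
\end{equation}
to windows of $k_i$ consecutive positions, taken with stride $s_i$. The sum is finite and its length is unrestricted. The architecture is \emph{universal} if the resulting CNNs are uniformly dense in $C(E,\R^m)$. It is \emph{non-overlapping} if $s_i=k_i$ for all $i$. Inputs with several channels are covered by interleaving the channels into one signal.

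Each position of layer $i$ sees $R_i$ consecutive input coordinates, and these receptive fields advance by $S_i$ from one position to the next. Here $R_0=S_0=1$ and
\begin{equation}\label{eq:fields}
S_i=s_1\cdots s_i,\qquad R_i=R_{i-1}+(k_i-1)S_{i-1},\qquad n=n_iS_i+(R_i-S_i).
\end{equation}
The number $R_i-S_i\ge0$ is the overlap of neighbouring fields.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(a)] If $c_in_i\ge n$ for all $1\le i<M$, then the architecture is universal.
\item[(b)] Let the architecture be universal and $1\le i<M$. If $R_i-S_i\le n_i$ or $m\ge n$, then $c_in_i\ge n$.
\item[(c)] A non-overlapping architecture is universal if and only if $c_i\ge k_1\cdots k_i$ for all $1\le i<M$. If this condition fails and $m=1$, some continuous $F:E\to[0,1]$ has uniform distance at least $1/2$ from every CNN of the architecture.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:exact}. By (c), the statement in~\cite{Chang} fails for continuous activations as soon as some $k_i$ with $i<M$ exceeds $1$: on a suitable target, no network does better than a constant. Sufficiency in (c) is the copying construction used in~\cite{WangWu}. With overlap, copying wastes channels, and (a) rests on a rank computation for products of convolution matrices.

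Theorem~\ref{thm:exact} suggests that $n$ neurons per layer are always necessary, as they are in narrow fully connected networks~\cite{HaninSellke,Johnson}. The Boolean analogue points the same way. Shen~\cite[Theorem 2.1]{Shen} showed that writing a predicate of $n$ bits as $G(f(a,y),g(y,b))$ can require $n-O(1)$ output bits from $f$ and $g$, even if $a$ and $b$ have only $\log_2 n+O(1)$ bits. Our second theorem shows that continuous approximation behaves differently, and gives the correct order for all parameters.

\begin{theorem}\label{thm:law}
Fix $n$, $m$, the kernel lengths and the strides, and let $1\le i<M$. Let $c_i^*$ be the least $c_i$ for which some choice of the other intermediate channel numbers makes the architecture universal. Then
\begin{equation}\label{eq:bounds}
\max\Big\{S_i,\ \frac{n-2}{n_i+2\sqrt{n/m}}\Big\}\ \le\ c_i^*\ \le\ \min\Big\{\Big\lceil\frac n{n_i}\Big\rceil,\ 38S_i+72\sqrt{mn}\Big\}.
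\end{equation}
Consequently
\[
\tfrac15\Lambda_i\le c_i^*\le72\Lambda_i,\qquad\text{where }\ \Lambda_i=\min\Big\{\frac n{n_i},\ S_i+\sqrt{mn}\Big\}.
\]
\end{theorem}

For $M=2$ there are no other channel numbers to choose. Taking $k_1=n-1$ and $s_1=m=1$, we find that every continuous function on $[0,1]^n$ is a uniform limit of functions
\[
G\big(h(x_1,\dots,x_{n-1}),\,h(x_2,\dots,x_n)\big),
\]
where $G$ and $h$ are continuous and $h$ has $O(\sqrt n)$ components. No smaller order is possible. To our knowledge this upper bound is new even if the two copies of $h$ may differ. It is the main contribution of the paper, and it is proved in Section~\ref{sec:law}.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

We first remove the activation function from the problem. An \emph{ideal network} is defined like a CNN, with an arbitrary continuous map $\R^{k_ic_{i-1}}\to\R^{c_i}$ in place of \eqref{eq:block}. The next lemma is what the argument of~\cite{Chang} establishes.

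\begin{lemma}\label{lem:ideal}
On a compact set, every ideal network is a uniform limit of CNNs with the same architecture.
\end{lemma}

\begin{proof}
By~\cite{Leshno}, the maps \eqref{eq:block} approximate every continuous map uniformly on compact sets. Replace the blocks one at a time, from first to last. When block $i$ is reached, its inputs and outputs range over compact sets. The composition of the later blocks is uniformly continuous on the closed $1$-neighbourhood of the set of outputs. So block $i$ can be replaced while changing the network by at most $\varepsilon/M$.
\end{proof}

Full rank of a single convolution matrix is discussed by Nguyen and Hein~\cite{NguyenHein}. We need full rank of a product in which the layers may grow and then shrink. We expand a minor over families of disjoint paths, as in~\cite{Lindstrom}, and check that weight sharing does not cancel all the terms.

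\begin{lemma}\label{lem:linear}
If $c_in_i\ge n$ for $1\le i<M$, then the first $M-1$ blocks of an ideal network can be chosen linear and with injective composition.
\end{lemma}

\begin{proof}
Number the neurons of layer $i$ by $v=pc_i+\gamma$, where $0\le p<n_i$ is the position and $0\le\gamma<c_i$ is the channel. Join the neuron $u=p'c_{i-1}+\gamma'$ of layer $i-1$ to $v$ if $0\le p'-ps_i<k_i$. Label this edge with the indeterminate $w_{i,\gamma,\gamma',p'-ps_i}$. These labels are the entries of the matrix $W_i$ of a general linear block.

The neurons of layer $i-1$ joined to $v$ form an interval whose endpoints are nondecreasing in $v$. Hence, for edges $(u,v)$ and $(u',v')$ between the same two layers,
\begin{equation}\label{eq:uncross}
(\min\{u,u'\},\min\{v,v'\})\ \text{ and }\ (\max\{u,u'\},\max\{v,v'\})\ \text{ are also edges.}
\end{equation}
A \emph{route} is an array $(v_{i,j})$, with $0\le i<M$ and $0\le j<n$, such that $v_{i,0}<\dots<v_{i,n-1}$ are neurons of layer $i$ and $v_{i-1,j}$ is joined to $v_{i,j}$.

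A route exists. Put $p_{i,j}=\lfloor jn_i/n\rfloor$. From $n_{i-1}=n_is_i+(k_i-s_i)$ we get
\[
p_{i,j}s_i\le jn_{i-1}/n<p_{i,j}s_i+k_i,
\]
so $0\le p_{i-1,j}-p_{i,j}s_i<k_i$. At most $\lceil n/n_i\rceil\le c_i$ indices $j$ share a position in layer $i$. Giving them distinct channels in increasing order produces a route. By \eqref{eq:uncross}, the entrywise minimum $(v^*_{i,j})$ of all routes is itself a route.

Consider the minor of $W_{M-1}\cdots W_1$ with rows $v^*_{M-1,0},\dots,v^*_{M-1,n-1}$. By the Cauchy--Binet formula it is a signed sum of monomials, one for each family of $n$ vertex-disjoint paths from layer $0$ to these neurons. We claim that only one family has the monomial of $v^*$.

For an edge $(u,v)$ into layer $i$, the number
\[
\delta(u,v)=\frac u{c_{i-1}}-\frac{s_iv}{c_i}=(p'-ps_i)+\frac{\gamma'}{c_{i-1}}-\frac{s_i\gamma}{c_i}
\]
depends only on the label. So the monomial of a family determines, for each $i$, the sums of $\delta$ and of $\delta^2$ over its edges into layer $i$. Take a family with the same monomial as $v^*$, and list its neurons in each layer in increasing order. Repeated use of \eqref{eq:uncross} shows that this gives a route $(v_{i,j})$, so $v_{i,j}\ge v^*_{i,j}$. Both routes use all of layer $0$. The sums of $\delta$ therefore give $\sum_jv_{i,j}=\sum_jv^*_{i,j}$, by induction on $i$. Hence $v_{i,j}=v^*_{i,j}$ for all $i,j$. The sums of $\delta^2$ now show that $\sum uv$, over the edges into layer $i$, has the same value as for the increasing matching. By the strict rearrangement inequality, the matching is the increasing one. This proves the claim.

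The minor is thus a nonzero polynomial, and it is nonzero for some real weights.
\end{proof}

For the lower bounds we look at one layer at a time.

\begin{definition}\label{def:window}
Let $N\ge2$, $1\le s\le r$, $\ell=(N-1)s$ and $n=\ell+r$. The windows of $x\in\R^n$ are $x^{(j)}=(x_{js+1},\dots,x_{js+r})$ for $0\le j<N$. A \emph{window map with $c$ channels} on a cube in $\R^n$ is a map
\[
H(x)=\big(h_0(x^{(0)}),\dots,h_{N-1}(x^{(N-1)})\big),
\]
where the $h_j$ are continuous and $\R^c$-valued. It is \emph{shared} if all $h_j$ are the same map. We call $c\ge1$ \emph{sufficient} if the compositions $G\circ H$, with $G$ continuous and $H$ a window map with $c$ channels, are dense in $C([-1,1]^n,\R^m)$.
\end{definition}

Layer $i$ of a CNN is a window map with $(N,s,r,c)=(n_i,S_i,R_i,c_i)$. The set $E$ contains a cube, which we may rescale to $[-1,1]^n$, and continuous functions on that cube extend to $E$ with the same bounds. So in a universal architecture each $c_i$ with $1\le i<M$ is sufficient.

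We use two classical facts~\cite[\S4]{Deimling}. Borsuk's theorem says that an odd continuous map $[-1,1]^e\to\R^e$ with no zero on the boundary has odd Brouwer degree at $0$. The Borsuk--Ulam theorem says that if $f:[-1,1]^e\to\R^{e'}$ is continuous and $e'<e$, then $f(u)=f(-u)$ for some $u$ with $|u|=1$.

\begin{lemma}\label{lem:lower}
Let $c$ be sufficient. Then \textup{(i)} $c\ge s$; \textup{(ii)} $c\ge s+1$ if $r>s$; \textup{(iii)} $cN\ge n$ if $m\ge n$.
\end{lemma}

\begin{proof}
In (i) and (ii) it is enough to exhibit a scalar target that cannot be approximated.

(i) Suppose $c<s$. Let $u$ be the first $s$ coordinates of $x$, let $z$ be the last $s$, and put $F(x)=|u-z|/2\in[0,1]$. Set all other coordinates to $0$. Only window $0$ contains coordinates of $u$, and it contains none of $z$. For any $H$, the Borsuk--Ulam theorem gives $u_*$ with $|u_*|=1$ such that $h_0$ has the same value for $u=u_*$ and for $u=-u_*$. Then $H$ agrees at $(u,z)=(u_*,u_*)$ and $(-u_*,u_*)$, where $F$ equals $0$ and $1$. Thus every $G\circ H$ has error at least $1/2$.

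(ii) Suppose $c=s<r$. Let $u$ be the first $s$ coordinates and $v$ the last $\ell$. Let $t=x_{s+1}$ range over $[0,1]$, and set the other coordinates to $0$. Then $H$ has the form
\[
H_t(u,v)=(f_t(u),g_t(v))\in\R^s\times\R^\ell .
\]
Take the target
\[
F(u,t,v)=t+\sum_{j=1}^su_j^2+\sum_{j=1}^\ell v_j^2+\frac1{2n}\Big(\sum_{j=1}^su_jv_1^{\,j}+\sum_{j=1}^\ell v_ju_1^{\,j}\Big).
\]
It vanishes at the origin, and $F\ge1/2$ if $t=1$ or $|(u,v)|=1$. The polynomial $F(u,0,\cdot)$ determines $u$, through its coefficients of $v_1,\dots,v_1^s$. By compactness there is $\varepsilon\in(0,1/4)$ such that
\[
\max_v|F(u,0,v)-F(u',0,v)|>2\varepsilon\quad\text{whenever }|u-u'|\ge1 .
\]
Decreasing $\varepsilon$, we have the same with the roles of $u$ and $v$ exchanged.

Assume $|F-G\circ H|\le\varepsilon$ everywhere. Then $f_0(u)\ne f_0(u')$ if $|u-u'|\ge1$, and likewise for $g_0$. Writing $z=(u,v)$, we get $H_0(z)\ne H_0(z')$ whenever $|z-z'|\ge1$. So the homotopy $H_0(z)-H_0(-\lambda z)$, $0\le\lambda\le1$, has no zero with $|z|=1$. It ends at an odd map, so $H_0-H_0(0)$ has odd degree. On the other hand, since $2\varepsilon<1/2$, we have $H_t(z)\ne H_0(0)$ if $|z|=1$ or $t=1$. Hence $H_1-H_0(0)$ has the same odd degree and has no zero, which is impossible.

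(iii) If $cN<n$, then $H(x)=H(-x)$ for some $x$ with $|x|=1$. The error for $F(x)=(x,0)\in\R^m$ is therefore at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) Let $W$ be the injective linear map of Lemma~\ref{lem:linear}, and let $W^+$ be a left inverse. Extend the target $F$ continuously to $\R^n$. The last block has a single window, so an ideal network may use $F\circ W^+$ there. This network equals $F$, and Lemma~\ref{lem:ideal} applies.

(b) We use \eqref{eq:fields} and Lemma~\ref{lem:lower}. If $R_i=S_i$, then $c_in_i\ge S_in_i=n$ by (i). If $0<R_i-S_i\le n_i$, then $c_in_i\ge S_in_i+n_i\ge n$ by (ii). The case $m\ge n$ is (iii).

(c) Here $R_i=S_i=k_1\cdots k_i=n/n_i$, so the criterion follows from (a) and (b). The function $F$ is the one in the proof of Lemma~\ref{lem:lower}(i), extended from a cube to $E$.
\end{proof}

Theorem~\ref{thm:exact} also holds for ordinary CNNs, in which each block $i<M$ is just a convolution with bias and $c_i$ output channels followed by $\varphi$, provided $\varphi$ has a nonzero derivative at some point $t_0$. Such a block is a special case of \eqref{eq:block}, so the lower bounds apply. For sufficiency, note that $(\varphi(t_0+\eta t)-\varphi(t_0))/(\eta\varphi'(t_0))\to t$ uniformly on bounded sets as $\eta\to0$. This approximates the linear blocks of Lemma~\ref{lem:linear}, with the outer affine map absorbed into the next block. In particular, the $2^{i+1}$ ReLU channels of~\cite{WangWu} can be reduced to $2^i$ and no further.

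\section{Proof of Theorem \ref{thm:law}}\label{sec:law}

We keep the notation of Definition~\ref{def:window}. The lower bound uses a target that looks up an entry of a matrix. For Boolean messages this is a standard counting argument; see~\cite{BKL} and~\cite[Theorem 2.2]{Shen}. We replace the count by the Borsuk--Ulam theorem.

\begin{lemma}\label{lem:lookup}
If $c$ is sufficient, then $c\,(N+2\sqrt{n/m})\ge n-2$.
\end{lemma}

\begin{proof}
Suppose not, and put $K=\lceil\sqrt{n/m}\,\rceil$. Then $c(N-2+2K)<n-2$. Write $x=(x_1,y,x_n)$. As $K^2m\ge n$, we can place the coordinates of $y$ in distinct cells of a $K\times K\times m$ array and fill the other cells with zeros. Fix distinct $t_1,\dots,t_K\in[-1,1]$. Lagrange interpolation gives a polynomial map $F$ such that $F_o(t_j,y,t_{j'})$ is the content of the cell $(j,j',o)$.

Let $H$ be a window map. Only window $0$ contains $x_1$, and only window $N-1$ contains $x_n$. Given $y$, list the $K$ values of $h_0$ for $x_1=t_1,\dots,t_K$, the $K$ values of $h_{N-1}$ for $x_n=t_1,\dots,t_K$, and the values on the other $N-2$ windows. This list is continuous in $y$ and has fewer than $n-2$ real entries. So it is the same for some $y$ and $-y$ with $|y|=1$. Then $H(t_j,y,t_{j'})=H(t_j,-y,t_{j'})$ for all $j,j'$, whereas for some $j,j'$ the two values of $F$ differ by $2$. Every $G\circ H$ thus has error at least $1$, a contradiction.
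\end{proof}

With fewer than $n$ neurons a layer cannot determine the input. It only has to determine the target approximately, by the following standard fact.

\begin{lemma}\label{lem:fibre}
Let $X$ be a compact metric space, let $H:X\to\R^e$ and $F:X\to\R^m$ be continuous, and let $\varepsilon>0$. Suppose that $H(x)=H(x')$ implies $|F(x)-F(x')|\le\varepsilon$. Then $|F-G\circ H|\le2\varepsilon$ on $X$ for some polynomial map $G$.
\end{lemma}

\begin{proof}
By compactness there is $\delta>0$ such that $|H(x)-H(x')|<\delta$ implies $|F(x)-F(x')|<3\varepsilon/2$. Cover $H(X)$ by finitely many open $\delta$-balls with centres $H(x_\nu)$, and take a subordinate partition of unity $(\pi_\nu)$. Let $G$ be a polynomial map within $\varepsilon/2$ of $\sum_\nu\pi_\nu F(x_\nu)$ on $H(X)$.
\end{proof}

Let $I=[0,1]$, and assume for the next two lemmas that $n>2\ell$. We write $x\in I^n$ as $(a,y,b)$, where
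\[
a=(x_1,\dots,x_\ell),\qquad y=(x_{\ell+1},\dots,x_{n-\ell})\in Y=I^{n-2\ell},\qquad b=(x_n,\dots,x_{n-\ell+1}).
\]
The \emph{core} $y$ lies in every window. We first solve a problem in which $a$ and $b$ are rounded to grids. We then show how a convolution can carry out the solution continuously.

\begin{definition}\label{def:test}
A \emph{test} consists of a grid $\Gamma=\{0,1/J,\dots,1\}^\ell$, where $J\ge1$, and continuous maps $f_p,g_q:Y\to\R^{18}$ for $p,q\in\Gamma$. A grid point $p$ is \emph{near} $a$ if $|p-a|\le1/J$. A \emph{pair} consists of two inputs $x=(a,y,b)$ and $x'=(a,y',b)$ with the same $a$ and $b$. It \emph{passes} the test if there are $p$ near $a$ and $q$ near $b$ such that
\[
f_p(y)=f_p(y')\quad\text{and}\quad g_q(y)=g_q(y').
\]
\end{definition}

\begin{definition}\label{def:core}
A map $F:I^n\to\R^m$ has \emph{core dimension at most $d$} if $F(a,y,b)=\widetilde F(a,\Phi(y),b)$, where $\widetilde F$ is polynomial, $\Phi$ maps $Y$ continuously into a Euclidean space, and $\Phi(Y)$ is covered by countably many polynomial images of $\R^d$.
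\end{definition}

In the next proof we tabulate $F$ as a matrix with rows $p$ and columns $q$. We round the matrix continuously so that at most $d$ entries are non-integers at any $y$. This is a deformation into the skeleton of a generically translated grid, an idea of Federer and Fleming~\cite{FedererFleming}. A row or column with few non-integer entries is determined by a few generic linear measurements, as in sparse recovery. The key point is that the remaining part of the problem has half the core dimension.

\begin{lemma}\label{lem:tests}
Let $F$ have core dimension at most $d$, where $d\ge1$, and let $\varepsilon>0$. There is a family of at most $2\sqrt{md}$ tests such that every pair passing all of them satisfies $|F(x)-F(x')|\le\varepsilon$.
\end{lemma}

\begin{proof}
We use induction on $d$. After multiplying $F$ by a constant, we may take $\varepsilon=13$. Put
\[
T=\big\lceil\sqrt{md}/4\big\rceil,\qquad\chi=5^{2\ell}.
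\]
Choose $J$ so large that $F$ changes by at most $1/(4\chi)$ when $y$ is fixed and $a,b$ each move by at most $4/J$. Let $\Gamma$ be the corresponding grid.

\medskip\noindent\emph{Step 1: rounding.}
Colour $(p,q)\in\Gamma^2$ by the residue class of the integer vector $(Jp,Jq)$ modulo $5$. Number the colours $0,\dots,\chi-1$, and let $\kappa(p,q)$ be the colour of $(p,q)$. An \emph{entry} is a tuple $e=(\rho,p,q,o)$ with $1\le\rho\le T$, $p,q\in\Gamma$ and $1\le o\le m$. Thus $\rho$ indexes $T$ copies of the table. Define
\[
V_e(y)=F_o(p,y,q)+\theta_e,\qquad\theta_e\in\Big[\frac{\kappa(p,q)}\chi,\ \frac{\kappa(p,q)}\chi+\frac1{4\chi}\Big].
\]
For any $d+1$ distinct entries, the vector of the values $F_o(p,y,q)$ stays in a countable union of polynomial images of $\R^d$ as $y$ varies. This union is a null set in $\R^{d+1}$, and $\Z^{d+1}$ is countable. Hence, for almost every choice of $(\theta_e)$, there is no $y$ at which $d+1$ of the numbers $V_e(y)$ are integers. Fix such a choice. By compactness of $Y$ there is $\tau\in(0,1/(4\chi))$ such that, for every $y$, at most $d$ entries satisfy $\dist(V_e(y),\Z)<2\tau$.

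Let $\psi:\R\to\R$ increase linearly from $j-1$ to $j$ on $[j-\tau,j+\tau]$ for each $j\in\Z$, and let $\psi(t)=\lfloor t\rfloor$ elsewhere. Then $\psi$ is continuous and $|\psi(t)-t|\le1$. With $t_+=\max\{t,0\}$, define continuous functions on $Y$ by
\[
Z_e=\psi(V_e),\qquad\alpha_e=\min\big\{1,\ (2-\dist(V_e,\Z)/\tau)_+\big\}.
\]
Call two distinct entries $(\rho,p,q,o)$ and $(\rho,p',q',o)$ \emph{close} if $|p-p'|\le4/J$ and $|q-q'|\le4/J$. We have three properties.
\begin{enumerate}
\item[(A)] For every $y$, $\sum_e\alpha_e(y)\le d$. Moreover, $\alpha_e(y)=1$ whenever $Z_e(y)\notin\Z$.
\item[(B)] If $e$ and $e'$ are close, then for every $y$ at least one of $Z_e(y)$ and $Z_{e'}(y)$ is an integer.
\item[(C)] Let $x,x'$ be a pair, $p$ near $a$, and $q$ near $b$. If for some $\rho$ we have $Z_{\rho,p,q,o}(y)=Z_{\rho,p,q,o}(y')$ for all $o$, then $|F(x)-F(x')|\le3$.
\end{enumerate}
Property (A) follows from the choice of $\tau$. For (B), close entries have different colours, so
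\[
\dist(V_e-V_{e'},\Z)\ge\frac1\chi-\frac1{4\chi}-\frac1{4\chi}>2\tau .
\]
Thus $V_e$ and $V_{e'}$ cannot both be within $\tau$ of $\Z$. For (C), the bound $|\psi(t)-t|\le1$ gives $|F(p,y,q)-F(p,y',q)|\le2$. Moving from $(p,q)$ to $(a,b)$ adds at most $2/(4\chi)$.

\medskip\noindent\emph{Step 2: rows and columns of small load.}
Define the \emph{loads}
\[
A_{\rho,p}=\sum_{q,o}\alpha_{\rho,p,q,o},\qquad B_{\rho,q}=\sum_{p,o}\alpha_{\rho,p,q,o}.
\]
Let $\Sigma$ be the set of vectors in $\R^{\Gamma\times\{1,\dots,m\}}$ with at most $8$ non-integer coordinates. A difference of two such vectors lies in the span of one integer vector and at most $16$ coordinate vectors. There are countably many such spans, each of dimension at most $17$. Almost every linear map $\Pi$ into $\R^{17}$ is injective on each of them, and hence on $\Sigma$. Fix such a $\Pi$. Test number $\rho$ has grid $\Gamma$ and maps
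\[
f_p=(9-A_{\rho,p})_+\cdot\big(1,\ \Pi(Z_{\rho,p,q,o})_{q,o}\big),\qquad
g_q=(9-B_{\rho,q})_+\cdot\big(1,\ \Pi(Z_{\rho,p,q,o})_{p,o}\big).
\]
Let $X_0$ be the set of $(a,y,b)$ such that, for every $\rho$, there are $p$ near $a$ and $q$ near $b$ with $A_{\rho,p}(y)\ge9$ and $B_{\rho,q}(y)\ge9$. This set is compact. We claim that every pair passing these $T$ tests satisfies
\begin{equation}\label{eq:alternative}
|F(x)-F(x')|\le3\qquad\text{or}\qquad x,x'\in X_0 .
\end{equation}
Let $p_\rho,q_\rho$ be grid points with which the pair passes test $\rho$. Suppose $A_{\rho,p_\rho}(y)<9$ for some $\rho$. The first component of $f_{p_\rho}$ shows that this load has the same value at $y'$. By (A), the row $(Z_{\rho,p_\rho,q,o})_{q,o}$ lies in $\Sigma$ both at $y$ and at $y'$. The other components of $f_{p_\rho}$ then show that the two rows are equal, and (C) applies. The case $B_{\rho,q_\rho}(y)<9$ is the same. In the remaining case all these loads are at least $9$ at $y$. The first components show that they are at least $9$ at $y'$ too, so $x,x'\in X_0$. This proves \eqref{eq:alternative}.

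If $X_0$ is empty we are done, since $T\le2\sqrt{md}$. By (A) this happens whenever $d\le8$, which starts the induction. Assume from now on that $d\ge9$ and that $X_0$ is nonempty.

\medskip\noindent\emph{Step 3: halving the core dimension.}
Define continuous functions on $Y$ by
\begin{align*}
U_p&=(A_{1,p}-8)_+\prod_{\rho=1}^T\ \sum_{p'\in\Gamma:\ |p'-p|\le2/J}(A_{\rho,p'}-8)_+,\\
W_q&=(B_{1,q}-8)_+\prod_{\rho=1}^T\ \sum_{q'\in\Gamma:\ |q'-q|\le2/J}(B_{\rho,q'}-8)_+,
\end{align*}
and put
\[
\Phi'=\big((U_p)_p,\ (W_q)_q,\ (U_pW_qZ_{1,p,q,o})_{p,q,o}\big).
\]

Fix $y$, and let $\mathcal P=\{p:U_p(y)>0\}$ and $\mathcal Q=\{q:W_q(y)>0\}$. By (A), each of these sets has at most $d/8$ elements. Also by (A), some $\rho$ has $\sum_{p,q,o}\alpha_{\rho,p,q,o}(y)\le d/T$. For this $\rho$, at most $(d/(8T))^2$ points $(p',q')\in\Gamma^2$ satisfy both $A_{\rho,p'}(y)>8$ and $B_{\rho,q'}(y)>8$. Every $(p,q)\in\mathcal P\times\mathcal Q$ is within $2/J$ of one of them. For fixed $(p',q')$ and $o$, the entries $(1,p,q,o)$ with $(p,q)$ within $2/J$ of $(p',q')$ are pairwise close. So by (B), the number of non-integers among the values $Z_{1,p,q,o}(y)$ with $(p,q)\in\mathcal P\times\mathcal Q$ is at most
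\[
m\Big(\frac d{8T}\Big)^2\le\frac d4 .
\]
Now record the sets $\mathcal P$ and $\mathcal Q$, the places of these non-integers, and the integer values at the other places in $\mathcal P\times\mathcal Q\times\{1,\dots,m\}$. There are countably many possible records. Given the record, $\Phi'(y)$ is a polynomial function of the nonzero $U_p(y)$, the nonzero $W_q(y)$ and the non-integer values just counted. These are at most $d/8+d/8+d/4=d/2$ numbers. Therefore $\Phi'(Y)$ is covered by countably many polynomial images of $\R^{\lfloor d/2\rfloor}$.

Next let $x,x'\in X_0$ be a pair with $\Phi'(y)=\Phi'(y')$. Choose $p_\rho,q_\rho$ as in the definition of $X_0$ for $x$. All $p_\rho$ are within $2/J$ of $p_1$, so $U_{p_1}(y)>0$. Likewise $W_{q_1}(y)>0$. Dividing by these two numbers gives $Z_{1,p_1,q_1,o}(y)=Z_{1,p_1,q_1,o}(y')$ for all $o$, and (C) gives $|F(x)-F(x')|\le3$.

Apply Lemma~\ref{lem:fibre} on $X_0$ to the map $(a,y,b)\mapsto(a,\Phi'(y),b)$. We obtain a polynomial map $G$ such that $F'(a,y,b)=G(a,\Phi'(y),b)$ satisfies $|F-F'|\le6$ on $X_0$. The map $F'$ is defined on all of $I^n$ and has core dimension at most $\lfloor d/2\rfloor$.

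\medskip\noindent\emph{Step 4: induction.}
By the induction hypothesis there are at most $2\sqrt{md/2}$ tests that force $|F'(x)-F'(x')|\le1$. Add them to the $T$ tests of Step 2. By \eqref{eq:alternative}, a pair passing all the tests has $|F(x)-F(x')|\le6+1+6=13$. Since $\sqrt{md}\ge3$, we have $T\le\sqrt{md}/2$. The number of tests is therefore at most $(\frac12+\sqrt2)\sqrt{md}<2\sqrt{md}$.
\end{proof}

Two difficulties remain. Rounding $a$ and $b$ is discontinuous, and a shared window map is not told which window it is reading. We handle both with interval covers whose gaps are disjoint, a device of Kolmogorov~\cite{Kolmogorov} and Ostrand~\cite{Ostrand}. We arrange the covers in trees. A coordinate that falls in a gap then identifies a test, a window, and the approximate values of all earlier coordinates.

\begin{lemma}\label{lem:windows}
For any $T$ tests there is a shared window map $H$ on $I^n$, with $38s+36T$ channels, such that $H(x)=H(x')$ implies that $x,x'$ is a pair passing all the tests.
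\end{lemma}

\begin{proof}
We construct the components of the common map $h$ on $I^r$. We use $2s$ channels to copy the first $s$ and the last $s$ coordinates of the window. Then $H(x)$ determines $a$ and $b$, so $H(x)=H(x')$ implies that $x,x'$ is a pair.

For each test, with grid spacing $1/J$, form a rooted tree with all leaves at depth $\ell$, in which every inner node has $2J+1$ children. Label the children of each inner node by closed intervals of two kinds.
\begin{itemize}
\item There are $J$ \emph{gaps}. The $j$th is an interval of positive length inside $((j-1)/J,j/J)$.
\item There are $J+1$ \emph{cells}. They are the closures of the components of $I$ minus these $J$ gaps.
\end{itemize}
We choose the gaps of all nodes in all $T$ trees pairwise disjoint. This is possible because there are finitely many: take distinct centres, and then a small common radius. The labels of the children of a node cover $I$, and the cells among them are pairwise disjoint.

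A leaf $P$ defines a box in $I^\ell$, whose $t$th side is the label at depth $t$ on the path to $P$. We write $a\in P$ if $a$ lies in this box. The boxes of each tree cover $I^\ell$. Every label is contained in some interval $[(j-1)/J,(j+1)/J]$ with $0\le j\le J$, so we can fix a grid point $p(P)$ that is near every $a\in P$.

The \emph{type} of $P$ is the greatest depth at which its path uses a gap, or $0$ if it uses none. We assign to $P$ a window $j(P)$ and one of $T+s$ \emph{slots}.
\begin{itemize}
\item A leaf of type $0$ in the tree of test $\rho$ gets window $0$ and slot $\rho$.
\item A leaf of type $js+\sigma$, where $0\le j\le N-2$ and $1\le\sigma\le s$, gets window $j$ and slot $T+\sigma$.
\end{itemize}
Let $D_P=\{x^{(j(P))}:x\in I^n,\ a\in P\}$. This is a closed box in $I^r$. For $1\le\nu\le\ell-j(P)s$, its $\nu$th side is side number $j(P)s+\nu$ of $P$.

We claim that distinct leaves $P,P'$ with the same slot have disjoint boxes $D_P,D_{P'}$. In a slot $\rho\le T$, the two paths lie in one tree and use only cells. Where they first diverge they use disjoint cells, and window $0$ contains that coordinate. In a slot $T+\sigma$, the $\sigma$th sides of $D_P$ and $D_{P'}$ are the last gaps on the two paths. If these gaps differ, they are disjoint. If they are equal, the two paths lie in one tree, have the same type $t$ and the same window, and agree up to depth $t$. They then diverge at a depth $t'>t$, through disjoint cells. Their common window contains the coordinate $x_{t'}$. This proves the claim.

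We give each slot $18$ channels. For a leaf $P$ in the slot, define these channels on $D_P$ by
\[
x^{(j(P))}\longmapsto f_{p(P)}(y),
\]
where $f$ belongs to the test whose tree contains $P$. This is well defined and continuous, because $y$ occupies fixed places in $x^{(j(P))}$. The finitely many closed sets $D_P$ of the slot are disjoint, so Tietze's theorem extends the definition to a continuous map $I^r\to\R^{18}$.

Suppose $H(x)=H(x')$, and fix a test. Choose a leaf $P$ of its tree with $a\in P$. Window $j(P)$ of both inputs lies in $D_P$. Comparing the slot of $P$ in that window gives $f_{p(P)}(y)=f_{p(P)}(y')$, and $p(P)$ is near $a$.

Reversing the order of the coordinates turns windows into reversed windows and exchanges $a$ with $b$. So the mirror image of this construction, with another $18(T+s)$ channels, gives for each test a point $q$ near $b$ with $g_q(y)=g_q(y')$. The total number of channels is $2s+36(T+s)$.
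\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Let $(N,s,r)=(n_i,S_i,R_i)$ and $c=c_i^*$. The lower bounds in \eqref{eq:bounds} are Lemmas~\ref{lem:lower}(i) and~\ref{lem:lookup}. Theorem~\ref{thm:exact}(a) gives $c\le\lceil n/N\rceil$. If $n\le2\ell$, then $\lceil n/N\rceil\le2s$, and the second upper bound follows too.

Let $n>2\ell$. Applying the same affine change to every coordinate, we may assume $E\subset I^n$. By the Weierstrass theorem it is enough to approximate a polynomial map $F$, and such a map has core dimension at most $n$. Let $\varepsilon>0$. Lemmas~\ref{lem:tests} and~\ref{lem:windows} give a shared window map $H$ such that $H(x)=H(x')$ implies $|F(x)-F(x')|\le\varepsilon$. After adding zero channels, $H$ has $\lfloor38s+72\sqrt{mn}\rfloor$ channels. Lemma~\ref{lem:fibre} gives a polynomial map $G$ with $|F-G\circ H|\le2\varepsilon$.

The map $G\circ H$ is an ideal network. Indeed, let each block $j\notin\{i,M\}$ copy its whole window, with $c_j=k_jc_{j-1}$. No position is skipped, since $s_j\le k_j$. Each window of block $i$ then contains the coordinates of its receptive field in fixed places. So block $i$ can apply $h$, extended continuously to $\R^r$. The window of block $M$ contains all of $H(x)$, so that block can apply $G$. These channel numbers do not depend on $F$ or $\varepsilon$. By Lemma~\ref{lem:ideal} the architecture is universal, which proves \eqref{eq:bounds}.

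Since $\lceil n/N\rceil\le2n/N$, we get $c\le72\Lambda_i$. Finally, Lemma~\ref{lem:lookup} and $cN\ge2$ give $n\le2c(N+\sqrt{n/m})$, and hence $4c\ge\min\{n/N,\sqrt{mn}\}$. Adding $c\ge s$ gives $5c\ge\Lambda_i$.
\end{proof}

\section{Numerical examples}

Table~\ref{tab:examples} evaluates the theorems for some networks with two blocks; no training is involved. The first two rows have the kernel lengths and dimensions of the MNIST and CelebA networks in~\cite{Chang}. With one channel between the blocks, as in Theorem 2 of that paper, the first is not universal and the second is.

\begin{table}[h]
\centering
\caption{Least number of channels between two blocks.}\label{tab:examples}
\begin{tabular}{rrrrrrc}
\toprule
$n$ & $k_1$ & $s_1$ & $n_1$ & $m$ & $\lceil n/n_1\rceil$ & $c_1^*$\\
\midrule
$400$ & $2$ & $2$ & $200$ & $784$ & $2$ & $2$\\
$500$ & $1$ & $1$ & $500$ & $4096$ & $1$ & $1$\\
$400$ & $4$ & $2$ & $199$ & $1$ & $3$ & $3$\\
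$400$ & $399$ & $1$ & $2$ & $784$ & $200$ & $200$\\
$10^6$ & $10^6-1$ & $1$ & $2$ & $1$ & $500000$ & between $500$ and $72038$\\
\bottomrule
\end{tabular}
\end{table}

For a deeper example, let $n=1023$. Take five blocks with kernel length $3$ and stride $2$, followed by one block with kernel length $31$. For $i\le5$ the overlap is $2^i-1\le n_i=2^{10-i}-1$. By Theorem~\ref{thm:exact}, this architecture is universal if and only if $c_1,\dots,c_5$ are at least $3,5,9,17,33$ respectively, whatever the output dimension.

\section{Conclusion}

Wide hidden layers inside the blocks do not make up for too few channels between them. For non-overlapping CNNs, for CNNs with small overlap, and for targets with at least as many outputs as inputs, universality holds exactly when no intermediate layer is smaller than the input. In general a layer needs $\min\{n/n_i,\,S_i+\sqrt{mn}\}$ channels up to absolute constants. Our lower bounds do not use weight sharing, so sharing costs at most a constant factor.

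Some questions remain open. The constants $38$ and $72$ are not optimized, and we give no bound on the hidden widths needed for a given accuracy. Theorem~\ref{thm:law} treats one layer at a time, and we do not know when several layers of a deep network with large overlap can attain their minima together. Finally, all our results concern one-dimensional convolutions without padding.

\end{document}
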